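\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\M}{\mathsf M}
\newcommand{\Sp}{\operatorname{Sp}}

\begin{document}

\begin{center}
{\large\bf Simultaneous near-minimax estimation\\[3pt]
of solutions of boundary value problems\\[3pt]
for linear ordinary differential equations\\[3pt]
with symmetric pointwise bounds on the data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\begin{abstract}
We consider a boundary value problem (BVP) with separated two-point conditions for a system of $n$ linear first-order equations, whose solution is observed with errors. The right-hand side, the boundary data and the errors are known only to lie, at every instant, in given symmetric convex bodies. The coefficients and the bodies are piecewise continuous, and the observations detect every nonzero solution of the homogeneous problem.

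We prove that, for every $\varepsilon>0$, one weighted least-squares estimate is minimax among all estimates, linear or not, within the factor $2n+1+\varepsilon$, for all linear functionals of the solution and the right-hand side at once. The factor does not depend on the coefficients, the bounds or the length of the interval. No factor below $n$ can be guaranteed by affine estimates. For $N\ge 2n$ scalar point observations, the best factor that affine estimates can guarantee has the exact order $\min\{n,\sqrt{n\ln(2+N/n)}\}$.

For Cauchy problems with continuous coefficients and bounds, a suitably tuned Kalman--Bucy filter is minimax within the factor $2n+\varepsilon$ at all times outside an arbitrarily short initial interval.

In all cases the weights come from a fixed point theorem. An efficient algorithm for finding them is not claimed.
\end{abstract}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

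The theory of guaranteed estimation goes back to Krasovskii \cite{Kr} and Kurzhanskii \cite{Ku}. Its basic problem is to recover the state of a system
$$
\varphi'(t)+A(t)\varphi(t)=B(t)f(t),\qquad \varphi(t)\in\R^n,
$$
from the function $y=H\varphi+\xi$, with the smallest error in the worst case over the unknown $f$, $\xi$ and boundary data.

Nakonechnyi, Podlipenko and Shestopalov \cite{NPS} treated two-point BVPs in which the data and the correlation matrix of the noise obey integral quadratic constraints. They showed that the linear minimax estimate of a functional $l(\varphi)$ equals $l(\hat\varphi)$, where $\hat\varphi$ solves a linear BVP of order $2n$ that does not involve $l$. Thus one least-squares trajectory serves all functionals.

Often, however, what is known is a bound on $f(t)$ and $\xi(t)$ at each instant. Since the work of Schweppe \cite{Sc} and of Bertsekas and Rhodes \cite{BR}, the usual remedy has been to replace such bounds by a quadratic constraint with adjustable weights; see also \cite{Ch}. For one prescribed functional the weights can be chosen with an arbitrarily small loss, but they depend on that functional \cite{KV}. Matasov \cite{Ma} obtained computable bounds for the loss of Kalman-type estimates in a given problem. The obvious weights can be arbitrarily bad. Suppose that a constant is measured once with accuracy $1$ and $N$ times with accuracy $\sqrt N$. Weighting by the inverse squared accuracies gives the error $(1+\sqrt N)/2$, while the first measurement alone gives $1$.

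The question is therefore how much must be lost when one set of weights has to serve all functionals. If the unknown is a constant vector in $\R^n$, the Kiefer--Wolfowitz weights \cite{KW} give the factor $\sqrt n$. For a differential equation the unknown is infinite-dimensional, and this argument gives nothing. We know of no published bound that depends on the order of the system alone.

In this work we answer the question, up to an absolute constant, for symmetric convex pointwise bounds and separated boundary conditions. The precise assumptions are in Section 2. Theorem \ref{main} gives the factor $2n+1+\varepsilon$, without any assumption of stability, dichotomy or uniform observability. Theorem \ref{lower} shows that affine estimates cannot guarantee less than $n$. For $N\ge2n$ point observations, Corollary \ref{law} gives the order of the loss in both $n$ and $N$. Random errors with bounded variances and unknown correlations cost an additional factor $\sqrt2$ (Corollary \ref{random}).

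In the last two sections we consider filtering and equations of order $n$. For a Cauchy problem with continuous coefficients and bounds, we obtain a Kalman--Bucy filter with the factor $2n+\varepsilon$ away from the initial instant. We do not know whether the order $n$ is optimal for filters. For scalar equations of order $n$ with nonseparated boundary conditions the factor is $4n+1+\varepsilon$. Throughout, the weights are chosen in advance from the coefficients and bounds on the whole interval.

The main tool is Lemma \ref{kernel}. For time-invariant systems, the $L^1$ norm of the impulse response is bounded through the Hankel singular values \cite{BD,GCP}. We extend this bound to variable coefficients and arbitrary weights by a change of time. The passage from a bound for the absolute value of a projection kernel to good weights follows an idea from oblivious routing in graphs \cite{SRS,GHRSS}; a mixture of weightings is used in \cite{GHRSS}, and a single one in \cite{SE}. The lower bound uses averaging of projections onto selected levels of the Haar system, as in \cite{DKO}. The Riccati equation of Section 5 is that of $H^\infty$ filtering \cite{NK}.

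\section{Notation and auxiliary results}

All spaces are real. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $|v|_\infty=\max_i|v_i|$, and $|v|_Q^2=(Qv,v)$. For functions, $\|\cdot\|$ is the $L^2$ norm and $\|v\|_\infty=\operatorname{ess\,sup}|v(t)|_\infty$. The unit matrix is $E$, the trace is $\Sp$, and the expectation is $\M$.

A {\it body} is a compact convex set with nonempty interior that is symmetric about the origin. Its support function is $h_U(b)=\max_{v\in U}(b,v)$. A family of matrices or bodies is {\it piecewise continuous} if the time interval splits into finitely many intervals, to the closure of each of which it extends as a continuous family of the same kind. For bodies we use the Hausdorff metric.

\begin{lemma}\label{kernel}
Let $\alpha$ and $\beta$ be square integrable matrix functions on a finite interval, where $\alpha$ has $n$ columns and $\beta$ has $n$ rows. Put $k(t,s)=\alpha(t)\beta(s)$ for $s<t$, and suppose that
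\begin{equation}\label{cut}
\iint_{s<u<t}|k(t,s)|^2\,ds\,dt\le\rho^2\quad\text{for every }u.
\end{equation}
Then, for all nonnegative $g_1,g_2,g\in L^2$ and $0<\delta\le1$,
\begin{align}
\iint_{s<t}g_1(t)|k(t,s)|g_2(s)\,ds\,dt&\le2\rho\sqrt n\,\|g_1\|\,\|g_2\|,\label{k1}\\
\iint_{s<t}g(t)|k(t,s)|g(s)\,ds\,dt&\le\Bigl(\sqrt\delta\,\|k\|+\rho\sqrt{\ln(1/\delta)}\Bigr)\|g\|^2,\label{k2}
\end{align}
where $\|k\|$ is the $L^2$ norm over the triangle $s<t$.
\end{lemma}

\begin{proof}
Since $k\in L^2$, we may assume by approximation that $g_1,g_2,g$ are continuous, positive and of norm one. Set
$$
\Gamma_-(u)=\int_{s<u}\beta\beta^\top ds,\qquad
\Gamma_+(u)=\int_{t>u}\alpha^\top\alpha\,dt .
$$
The left-hand side of \eqref{cut} equals $\Sp\Gamma_+(u)\Gamma_-(u)$.

Let $\tau_i$ be a primitive of $g_i^2$. For $s<t$ there is exactly one pair $(u,r)$, with $s<u<t$ and $r>0$, such that
$$
\tau_1(t)=\tau_1(u)+r,\qquad \tau_2(s)=\tau_2(u)-r .
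$$
This is a $C^1$ change of variables, and
$$
g_1^2(t)g_2^2(s)\,ds\,dt=\bigl(g_1^2(u)+g_2^2(u)\bigr)\,dr\,du.
$$
Hence the left-hand side of \eqref{k1} equals
\begin{equation}\label{anti}
\int\bigl(g_1^2(u)+g_2^2(u)\bigr)\left(\int\frac{|\alpha(t)\beta(s)|}{g_1(t)g_2(s)}\,dr\right)du .
\end{equation}
Fix $u$ and put $\Gamma=\Gamma_-(u)+\gamma E$ with $\gamma>0$. We have $|\alpha\beta|\le|\alpha\Gamma^{1/2}|\,|\Gamma^{-1/2}\beta|$, and $dr=g_1^2(t)\,dt=-g_2^2(s)\,ds$ in the inner integral. By the Cauchy--Bunyakovsky inequality, that integral is at most
$$
\left(\int_{t>u}|\alpha\Gamma^{1/2}|^2dt\right)^{1/2}
\left(\int_{s<u}|\Gamma^{-1/2}\beta|^2ds\right)^{1/2}
\le\bigl(\Sp\Gamma_+(u)\Gamma\bigr)^{1/2}\sqrt n .
$$
Letting $\gamma\to0$ gives the bound $\rho\sqrt n$. Now \eqref{k1} follows from \eqref{anti}.

To prove \eqref{k2}, put $\ell(t,s)=\int_s^tg^2$. Integrating \eqref{cut} against $g^2(u)\,du$, we get $\iint_{s<t}|k|^2\ell\le\rho^2$. Also,
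$$
\iint_{0<\ell\le\delta}g^2(t)g^2(s)\,ds\,dt\le\delta,\qquad
\iint_{\ell>\delta}\frac{g^2(t)g^2(s)}{\ell(t,s)}\,ds\,dt\le\ln\frac1\delta .
$$
It remains to apply the Cauchy--Bunyakovsky inequality on each of the two regions.
\end{proof}

The next statement is a standard consequence of Brouwer's theorem.

\begin{lemma}\label{fixed}
Let $\phi_\nu$ be finitely many continuous functions on the simplex $\{\mu:\mu_\nu\ge0,\ \sum_\nu\mu_\nu=1\}$. If $\sum_\nu\mu_\nu\phi_\nu(\mu)\le\lambda$ for every $\mu$, then there is a point $\mu$ at which $\phi_\nu(\mu)\le\lambda$ for all $\nu$.
\end{lemma}

\begin{proof}
Put $\chi_\nu=\max\{\phi_\nu-\lambda,0\}$. The map $\mu\mapsto(\mu+\chi(\mu))/(1+\sum_\nu\chi_\nu(\mu))$ has a fixed point, and there $\chi=\mu\sum_\nu\chi_\nu$. If $\chi\ne0$, then $\phi_\nu>\lambda$ whenever $\mu_\nu>0$, contrary to the assumption.
\end{proof}

\section{The minimax problem under pointwise bounds and its reduction to a projection problem}

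Denote by $\cP$ the space of pairs $x=(\varphi,f)\in H^1(0,T)^n\times L^2(0,T)^{n'}$ such that
\begin{equation}\label{eq}
\varphi'+A(t)\varphi=B(t)f,\qquad\varphi(0)\in S_0 .
\end{equation}
Here $S_0$ is a given subspace of $\R^n$. A proper subspace is needed only in Section 6. The boundary conditions and the observations are
\begin{gather}
B_0\varphi(0)=f_0,\qquad B_1\varphi(T)=f_1,\label{bc}\\
y(t)=H(t)\varphi(t)+\xi(t),\qquad y_j=H_j\varphi(t_j)+\xi_j,\label{obs}
\end{gather}
with finitely many points $t_j\in(0,T)$. Any of the relations \eqref{bc}, \eqref{obs} may be absent. The data are called {\it admissible} if, for almost all $t$ and all $j$,
\begin{equation}\label{bounds}
f(t)\in U(t),\quad f_0\in U_0,\quad f_1\in U_1,\quad \xi(t)\in V(t),\quad\xi_j\in V_j .
\end{equation}
We make two assumptions throughout.
\begin{itemize}
\item[(A)] All the sets in \eqref{bounds} are bodies, and $A,B,H,U,V$ are piecewise continuous.
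\item[(B)] If $(\varphi,0)\in\cP$ and $B_0\varphi(0)$, $B_1\varphi(T)$, $H\varphi$ and all $H_j\varphi(t_j)$ vanish, then $\varphi=0$.
\end{itemize}
Condition (B) holds, in particular, when the BVP is uniquely solvable.

Let $l$ be a linear map from $\cP$ to a normed space. Examples are $(a,\varphi(s))$, the whole function $\varphi$ in any norm, and a functional of $f$, $f_0$, $f_1$. The {\it minimax error} of $l$ is
$$
\sigma(l)=\inf_{\hat l}\ \sup\ \|\hat l(y)-l(x)\| .
$$
The supremum is over admissible data, the norm is that of the target space, and the infimum is over all functions $\hat l$ of the observations \eqref{obs}.

Let $\cX$ be the set of pairs in $\cP$ with admissible $f,f_0,f_1$ for which $H(t)\varphi(t)\in V(t)$ almost everywhere and $H_j\varphi(t_j)\in V_j$ for all $j$. If $x\in\cX$, then both $x$ and $-x$ can produce zero observations. This gives the classical bound \cite{MR}
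\begin{equation}\label{radius}
\sigma(l)\ge\sup_{x\in\cX}\|l(x)\| .
\end{equation}

An {\it estimate of the solution} is a map $y\mapsto\hat x\in\cP$. We say that it is {\it minimax within the factor} $\kappa$ if
$$
\sup\|l(\hat x)-l(x)\|\le\kappa\,\sigma(l)\quad\text{for every }l .
$$
By \eqref{radius}, it is enough that $\hat x-x\in\kappa\cX$ for all admissible data. Any admissible pair compatible with the observations gives $\kappa=2$. That estimate is in general nonlinear, and finding it is a problem with state constraints.

Our subject is the {\it least-squares estimate}, that is, the minimizer $\hat x=(\hat\varphi,\hat f)$ over $(\psi,g)\in\cP$ of
\begin{equation}\label{ls}
|B_0\psi(0)|_{Q_0}^2+|B_1\psi(T)|_{Q_1}^2+\int_0^T\bigl(|g|_{Q_2}^2+|y-H\psi|_Q^2\bigr)dt+\sum_j|y_j-H_j\psi(t_j)|_{\tilde Q_j}^2 ,
\end{equation}
where the weight matrices are positive definite. It is linear in the observations and is determined by the Euler equations
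\begin{equation}\label{euler}
\begin{gathered}
\hat\varphi'+A\hat\varphi=B\hat f,\qquad\hat f=Q_2^{-1}B^\top\hat p,\qquad\hat\varphi(0)\in S_0,\\
-\hat p'+A^\top\hat p=H^\top Q(y-H\hat\varphi)+\sum_jH_j^\top\tilde Q_j\bigl(y_j-H_j\hat\varphi(t_j)\bigr)\delta(t-t_j),\\
\hat p(0)-B_0^\top Q_0B_0\hat\varphi(0)\perp S_0,\qquad\hat p(T)=-B_1^\top Q_1B_1\hat\varphi(T).
\end{gathered}
\end{equation}
For $B=E$ and $S_0=\R^n$, these are the equations of \cite{NPS} for an ellipsoid centred at zero.

We bring the problem to a normal form in two steps.

First, insert a time interval of length one at each of the points $0$, $t_j$, $T$. On these intervals put $A=0$, $B=0$, $f=0$, and let $U$ be any fixed body. Then $\varphi$ is constant on each of them. On the interval inserted at $t_j$, put $H=H_j$, $V=V_j$, $y=y_j$. On the one inserted at $0$, put $H=B_0$, $V=U_0$, $y=0$, so that $\xi=-f_0$. Treat $T$ in the same way.

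The new problem has the same order $n$, satisfies (A) and (B), and has neither conditions \eqref{bc} nor point observations. Its set $\cX$ restricts to the original one. Its least-squares estimate restricts to the minimizer of \eqref{ls}, with $Q_0$, $\tilde Q_j$, $Q_1$ equal to the integrals of $Q$ over the inserted intervals. We denote the new interval again by $[0,T]$.

Second, fix $\eta>0$. By (A), there are piecewise constant matrices $C(t)$ and $D(t)$ of full column rank such that
$$
U\subset\{g:|Cg|_\infty\le1\}\subset(1+\eta)U,\qquad
V\subset\{v:|Dv|_\infty\le1\}\subset(1+\eta)V .
$$
Repeating rows, we make their sizes independent of $t$. Let $m$ be the total number of their rows, and define
$$
R:\cP\to L^2(0,T)^m,\qquad R(\psi,g)=(Cg,DH\psi).
$$
If $\|Rx\|_\infty\le1$, then $x\in(1+\eta)\cX$. Moreover,
\begin{equation}\label{apriori}
\|\psi\|_\infty+\|g\|\le c\,\|R(\psi,g)\| .
\end{equation}
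Indeed, $Cg$ controls $g$, and hence the solution with zero initial value. The remainder belongs to the finite-dimensional space of homogeneous solutions, on which $\|DH\psi\|$ is a norm by (B).

Let $w_1,\dots,w_m$ be positive step functions. Write $W=\operatorname{diag}(w_i)=\operatorname{diag}(W_1,W_2)$, with blocks corresponding to $C$ and $D$, and take
$$
Q_2=C^\top W_1C,\qquad Q=D^\top W_2D .
$$
For $d=(d_1,d_2)\in L^2(0,T)^m$, let $(e,v)\in\cP$ minimize $\|W^{1/2}(R(e,v)-d)\|$. By \eqref{apriori}, the minimizer exists and is unique. Integration by parts shows that the normal equations are equivalent to
\begin{equation}\label{ham}
\begin{gathered}
e'+Ae=Bv,\qquad v=Q_2^{-1}(C^\top W_1d_1+B^\top p),\\
-p'+A^\top p=H^\top D^\top W_2(d_2-DHe),\\
e(0)\in S_0,\qquad p(0)\perp S_0,\qquad p(T)=0 .
\end{gathered}
\end{equation}
Since $e$ and $d$ determine $p$, this BVP is uniquely solvable. We have $R(e,v)=Jd+Kd$, where
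$$
Jd=(CQ_2^{-1}C^\top W_1d_1,\,0),\qquad Kd=(CQ_2^{-1}B^\top p,\,DHe).
$$
Put
$$
\Lambda_i(t)=\sup_{\|d\|_\infty\le1}|(Kd)_i(t)|,\qquad i=1,\dots,m .
$$

\begin{lemma}\label{reduce}
If $\Lambda_i\le\lambda$ almost everywhere for all $i$, then the least-squares estimate satisfies $\hat x-x\in(1+\lambda)(1+\eta)\cX$ for all admissible data.
\end{lemma}

\begin{proof}
The error $\hat x-x$ is the minimizer $(e,v)$ for $d=(-Cf,D\xi)$. For this $d$ we have $\|d\|_\infty\le1$ and $Jd=(-Cf,0)$. Hence $\|R(\hat x-x)\|_\infty\le1+\lambda$.
\end{proof}

\section{A single estimate for all functionals and bounds for its error}

We first bound the functions $\Lambda_i$ on average, for arbitrary weights. Then we choose weights for which the bound holds everywhere.

\begin{lemma}\label{average}
For all positive step functions $w_i$, the inequality
\begin{equation}\label{av}
\int_0^T\sum_iw_i\Lambda_i\,dt\le\lambda\int_0^T\sum_iw_i\,dt
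\end{equation}
holds with $\lambda=2n$.
\end{lemma}

\begin{proof}
The operator $P=W^{1/2}(J+K)W^{-1/2}$ is the orthogonal projection of $L^2$ onto $W^{1/2}R\cP$. The multiplication operator $P_J=W^{1/2}JW^{-1/2}$ is also an orthogonal projection. Their difference $W^{1/2}KW^{-1/2}$ is expressed through the Green matrix of \eqref{ham}. It is therefore an integral operator with a bounded kernel $k$, and $k(s,t)=k(t,s)^\top$ almost everywhere.

Suppose that $d$ vanishes on $(u,T)$. On that interval $(e,p)$ solves the homogeneous system with $p(T)=0$. So $(e(t),p(t))=\Psi(t)e(T)$ for $t>u$, where the $2n\times n$ matrix $\Psi$ does not depend on $u$ or $d$. The vector $e(T)\in\R^n$ is a bounded linear function of $d\in L^2$. Consequently $k(t,s)=\alpha(t)\beta(s)$ for $s<t$, with $\alpha$ and $\beta$ as in Lemma \ref{kernel}.

The restriction of $k$ to $s<u<t$ is the kernel of the operator
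$$
1_{(u,T)}\,(P-P_J)\,1_{(0,u)}=1_{(u,T)}\,\bigl(P-\tfrac12\bigr)\,1_{(0,u)} .
$$
Its norm is at most $1/2$ and its rank is at most $n$. Hence \eqref{cut} holds with $\rho=\sqrt n/2$.

Put $g^2=\sum_iw_i$. Then
\begin{equation}\label{avk}
\begin{split}
\int\sum_iw_i\Lambda_i\,dt&=\iint\sum_{i,j}\sqrt{w_i(t)}\,|k_{ij}(t,s)|\sqrt{w_j(s)}\,ds\,dt\\
&\le2\iint_{s<t}g(t)|k(t,s)|g(s)\,ds\,dt .
\end{split}
\end{equation}
By \eqref{k1}, the right-hand side is at most $2n\|g\|^2$.
\end{proof}

\begin{lemma}\label{uniform}
Suppose that \eqref{av} holds with the same $\lambda$ for all positive step functions $w_i$. Then they can be chosen so that $\Lambda_i\le\lambda(1+\eta)+\eta$ almost everywhere for all $i$.
\end{lemma}

\begin{proof}
Take two partitions of $[0,T]$, both containing all discontinuities of the coefficients. The coarse one is used for the rows of $D$, and the fine one for the rows of $C$. Let $\nu=(i,I)$ run over the pairs consisting of a row and a cell of its partition. For $\mu$ in the simplex, set
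$$
w_i=\frac{\eta}{mT}+\frac{\mu_{(i,I)}}{|I|}\quad\text{on }I,\qquad
\phi_{(i,I)}(\mu)=\frac1{|I|}\int_I\Lambda_i\,dt .
$$
The uniquely solvable problem \eqref{ham} depends continuously on $\mu$, so the $\phi_\nu$ are continuous. By \eqref{av}, $\sum_\nu\mu_\nu\phi_\nu\le\lambda(1+\eta)$. Lemma \ref{fixed} gives a point $\mu$ at which every $\phi_\nu$ is at most $\lambda(1+\eta)$.

It remains to choose the partitions so that, for every $\mu$, each $\Lambda_i$ oscillates by at most $\eta$ on each of its open cells. It is enough to ensure this for $(Kd)_i$, uniformly in $\|d\|_\infty\le1$.

We have $\|W^{1/2}R(e,v)\|^2\le\|W^{1/2}d\|^2\le1+\eta$ and $w_i\ge\eta/(mT)$. By \eqref{apriori} and \eqref{ham}, $e$ is bounded in $H^1$ uniformly in $d$, $\mu$ and both partitions. Hence $DHe$ has the required oscillation if the cells of the coarse partition are short enough. Fix that partition.

Now $W_2$ is bounded uniformly in $\mu$. By the equation for $p$ and the condition $p(T)=0$, the function $p$ is bounded and Lipschitz uniformly in $d$, $\mu$ and the fine partition. On a cell of the fine partition, the matrix $CQ_2^{-1}$ is constant. It is uniformly bounded because $Q_2\ge\eta(mT)^{-1}C^\top C$. Hence $CQ_2^{-1}B^\top p$ has the required oscillation if the cells of the fine partition are short enough.
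\end{proof}

\begin{theorem}\label{main}
Assume {\rm(A)} and {\rm(B)}, and let $\varepsilon>0$. There are positive definite matrices $Q_0$, $Q_1$, $\tilde Q_j$ and piecewise constant positive definite matrices $Q_2(t)$, $Q(t)$ such that the solution $\hat x=(\hat\varphi,\hat f)$ of \eqref{euler} satisfies
$$
\hat x-x\in(2n+1+\varepsilon)\,\cX
$$
for all admissible data. Consequently, for every linear map $l$,
$$
\sigma(l)\le\sup\|l(\hat x)-l(x)\|\le(2n+1+\varepsilon)\,\sigma(l).
$$
\end{theorem}

\begin{proof}
Apply Lemmas \ref{average}, \ref{uniform} and \ref{reduce} with $\eta$ small, and use \eqref{radius}.
\end{proof}

The same estimate works when the errors are random with unknown correlations, as they are in \cite{NPS}. Keep the bounds on $f,f_0,f_1$. Let $\xi$ be a measurable random process and let $\xi_j$ be random vectors, all of zero mean, such that
\begin{equation}\label{var}
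\M(b,\xi(t))^2\le h_{V(t)}(b)^2,\qquad\M(b,\xi_j)^2\le h_{V_j}(b)^2\quad\text{for all }b,\,t,\,j .
\end{equation}
Their joint distribution is otherwise arbitrary. For a continuous linear functional $l$ on $\cP$, put $\sigma_2(l)=\inf\sup(\M|\hat l(y)-l(x)|^2)^{1/2}$. The supremum is over all such $x$ and distributions, and the infimum is over all measurable $\hat l$.

\begin{corollary}\label{random}
Under \eqref{var}, the estimate of Theorem \ref{main} satisfies, for every continuous linear functional $l$,
$$
\sup\bigl(\M|l(\hat x)-l(x)|^2\bigr)^{1/2}\le\sqrt2\,(2n+1+\varepsilon)\,\sigma_2(l).
$$
\end{corollary}

\begin{proof}
Let $\zeta$ be a random variable with $\M\zeta^2\le1$. By linearity, $\M\zeta(\hat x-x)$ is the error of the estimate for the pair $(\M\zeta)x$ and the deterministic errors $\M\zeta\xi(t)$, $\M\zeta\xi_j$. These data are admissible by \eqref{var}. Applying Theorem \ref{main} and taking the supremum over $\zeta$, we bound the left-hand side by $(2n+1+\varepsilon)\sup_{\cX}|l|$.

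Now fix $x_0=(\psi,g)\in\cX$. Let $\zeta$ take the values $\pm\sqrt2$ with mean $1$, so that $\M(\zeta-1)^2=1$. For $\theta=\pm1$, consider the pair $\theta x_0$ with the errors $\theta(\zeta-1)H\psi$ and $\theta(\zeta-1)H_j\psi(t_j)$. They satisfy \eqref{var}, and the observations depend only on $\theta\zeta$. If $\theta$ is a uniform sign independent of $\zeta$, its conditional variance given $\theta\zeta$ is $1/2$. Therefore $\sigma_2(l)^2\ge l(x_0)^2/2$.
\end{proof}

\section{Estimation from point observations. The exact order of the loss}

In this section only point observations are made, that is, $H\equiv0$ in \eqref{obs}. Let $N$ be the total number of scalar components of the vectors $y_j$.

\begin{theorem}\label{points}
For point observations, Theorem \ref{main} also holds with $2n$ replaced by $2\sqrt n+\sqrt{n\ln(2+N/n)}$.
\end{theorem}

\begin{proof}
We use the normal form and the notation of Lemma \ref{average}. Let $\cP_0$ consist of the pairs for which $\psi(0)$, $\psi(T)$ and all $H_j\psi(t_j)$ vanish. For these pairs $DH\psi=0$. So the closed subspace $W^{1/2}R\cP_0$ lies in the ranges of both $P$ and $P_J$, and has codimension at most $N+2n$ in each.

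It follows that $P-P_J$ is a difference of two orthogonal projections of rank at most $N+2n$. Its squared Hilbert--Schmidt norm is at most $2(N+2n)$. By symmetry, $\iint_{s<t}|k|^2\le N+2n$. Estimate \eqref{avk} by \eqref{k2}, with $\rho=\sqrt n/2$ and $\delta=n/(N+2n)$. This gives \eqref{av} with $\lambda=2\sqrt n+\sqrt{n\ln(2+N/n)}$. Lemmas \ref{uniform} and \ref{reduce} complete the proof.
\end{proof}

We turn to lower bounds. The letters $m$, $r$, $b$ now have a new meaning. Let $m$ be a power of two and let $F$ be the Sylvester--Hadamard matrix of order $m$. It is symmetric, its entries are $\pm1$, and $F^2=mE$. Let $Z\subset\R^m$ be its eigenspace for the eigenvalue $\sqrt m$, and put $r=\dim Z$. Then $r=1$ if $m=1$. Otherwise $\Sp F=0$ and $r=m/2$.

Let $q\ge1$, let $b\ge4$ be a power of two, and put $L=2b^{q-1}$. For a dyadic block $I\subset\{1,\dots,L\}$ with at least two points, the Haar function $\chi_I$ equals $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. The blocks of size $2b^{q-j}$ are said to have {\it level} $j$, for $j=1,\dots,q$. Define
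$$
S=\operatorname{span}\{\chi_Iz:\ I\text{ has level }1,\dots,q,\ z\in Z\}\subset(\R^m)^L .
$$

\begin{lemma}\label{haar}
Every linear projection of $(\R^m)^L$ onto $S$ has norm at least $(1-2/b)\,qr/\sqrt m$ with respect to $|\cdot|_\infty$.
\end{lemma}

\begin{proof}
For a dyadic block $I$, let $\pi_I$ exchange its halves by translation. These permutations are isometries that preserve $S$. Average the given projection over the finite group that they generate. We get a projection $\Pi$ onto $S$, of no larger norm, which commutes with every $\pi_I$.

The map $\pi_I$ changes the sign of $\chi_I$. It fixes the constants and every $\chi_{I'}$ with $I'\ne I$ and $|I'|\ge|I|$. Hence $\Pi$ is block diagonal in the Haar basis. Since its range is $S$, its $m\times m$ blocks in the original coordinates are
$$
\Pi(i',i)=\sum_I\frac{\chi_I(i')\chi_I(i)}{|I|}\,\Pi_I ,
$$
where $I$ has level $1,\dots,q$ and each $\Pi_I$ is a projection of $\R^m$ onto $Z$.

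Write $|\cdot|_1$ for the sum of the absolute values of the entries of a matrix. Then $|\Pi_I|_1\ge\Sp F\Pi_I=r\sqrt m$. Let $I_j$ be the block of level $j$ that contains the point $1$, and put $I_{q+1}=\emptyset$ and $c_j=|\Pi_{I_j}|_1$. For $i\in I_j\setminus I_{j+1}$,
$$
|\Pi(1,i)|_1\ge\frac{c_j}{|I_j|}-\sum_{j'<j}\frac{c_{j'}}{|I_{j'}|}.
$$
Summing over $i$ and using $|I_{j+1}|\le|I_j|/b$, we obtain
$$
\sum_i|\Pi(1,i)|_1\ge(1-2/b)\sum_jc_j\ge(1-2/b)\,qr\sqrt m .
$$
The left-hand side is the sum of the $\ell^1$ norms of $m$ rows of $\Pi$. One of these rows gives the required bound.
\end{proof}

\begin{theorem}\label{lower}
Let $\kappa<(1-2/b)\,qr/\sqrt m$. There is a problem of order $qr$, with $2b^{q-1}m$ scalar point observations, that satisfies {\rm(A)} and {\rm(B)} and has no affine estimate of the solution that is minimax within the factor $\kappa$. This remains true if only the functionals $(a,\varphi(s))$ are considered.

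In particular, such a problem of order $n$ exists for every $\kappa<n$.
\end{theorem}

\begin{proof}
Let $T=L+1$ and $\varphi=(\varphi_1,\dots,\varphi_q)\in Z^q$. Let $\beta_j(t)=1$ on $(i-1,i)$ if $i$ is the first point of a block of level $j$, and $\beta_j(t)=0$ elsewhere. For a large number $\gamma$, consider
$$
\varphi_j'=\beta_j(t)f_j,\qquad f_j(t)\in Z,\quad|f_j(t)|_\infty\le2\gamma,\qquad|\varphi_j(0)|_\infty\le1,
$$
with the observations
$$
y_i=\sum_{j=1}^q\chi_{I_j(i)}(i)\,\varphi_j(i)+\xi_i,\qquad|\xi_i|_\infty\le1,\quad i=1,\dots,L .
$$
Here $I_j(i)$ is the block of level $j$ that contains $i$. The vector of error-free observations of a solution will be called its output.

The value $\varphi_j(i)$ is constant on each block of level $j$, so every output lies in $S$. Conversely, let $v\in S$ and $|v|_\infty\le\gamma$. Its Haar coefficients $|I|^{-1}\sum_i\chi_I(i)v_i$ are bounded by $\gamma$. Hence $v$ is the output of an admissible solution with $\varphi(0)=0$.

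Each coordinate of the output has the form $(a,\varphi(s))$. Its minimax error is at most $1$, since it is observed with that accuracy. Suppose that an affine estimate has the factor $\kappa$ for these functionals, and let $Gy+c\in S$ be its output. Then
$$
|G(v+\xi)+c-v|_\infty\le\kappa\qquad\text{for }v\in S,\ |v|_\infty\le\gamma,\ |\xi|_\infty\le1 .
$$
By symmetry the same holds with $c=0$. Thus $G$ maps into $S$, has norm at most $\kappa$, and satisfies $|Gv-v|_\infty\le\kappa\gamma^{-1}|v|_\infty$ on $S$. If such estimates existed for arbitrarily large $\gamma$, a limit of the matrices $G$ would be a projection onto $S$ of norm at most $\kappa$. This contradicts Lemma \ref{haar}.

For the last statement take $m=r=1$, $q=n$ and $b$ large.
\end{proof}

For a given problem, consider the infimum of the factors attained by affine estimates of the solution. Let $\kappa(n)$ be its supremum over all problems of order $n$ that satisfy (A) and (B). Let $\kappa(n,N)$ be the supremum over those in which the only observations are $N$ scalar point observations.

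\begin{corollary}\label{law}
We have $n\le\kappa(n)\le2n+1$. For $N\ge2n$,
$$
\frac1{10}\le\frac{\kappa(n,N)}{\min\bigl\{n,\sqrt{n\ln(2+N/n)}\bigr\}}\le4 .
$$
The same bounds hold if only least-squares estimates are allowed.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{main} and \ref{points}, and $\kappa(n)\ge n$ from Theorem \ref{lower}. For the remaining bound take $b=4$, $q'=1+\lfloor\log_4(N/(2n))\rfloor$ and $q=\min\{n,q'\}$. Let $m$ be the largest power of two not exceeding $n/q$. Then $qr\le n$ and $2b^{q-1}m\le N$. Add bounded constant unobserved states, and observations with $H_j=0$, to make these equalities. This does not affect the proof of Theorem \ref{lower}. Hence
$$
\kappa(n,N)\ge q\sqrt m/4\ge\sqrt{nq/32}.
$$
Finally, $2+N/n<16^{q'}$, so $q\ge\frac13\min\{n,\ln(2+N/n)\}$.
\end{proof}

\section{Elimination and a near-minimax Kalman--Bucy filter}

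In this section $S_0=\R^n$, the only boundary condition is $\varphi(0)\in U_0$, and there are no point observations. We assume that $A,B,H,U,V$ are continuous. The value $\varphi(s)$ is to be estimated from the observations on $[0,s]$.

Let $\cX_s$ be the set $\cX$ for the interval $[0,s]$, and put
$$
\sigma(s,a)=\sup\{(a,\psi(s)):(\psi,g)\in\cX_s\}.
$$
By \eqref{radius}, no filter estimates $(a,\varphi(s))$ with a worst-case error below $\sigma(s,a)$.

A {\it weight} is a triple $\omega=(Q_0,Q_2(\cdot),Q(\cdot))$ of uniformly positive definite matrices, with $Q_2,Q\in L^2(0,T)$. Set
\begin{gather*}
\cE_s^\omega(\psi,g)=|\psi(0)|_{Q_0}^2+\int_0^s\bigl(|g|_{Q_2}^2+|H\psi|_Q^2\bigr)dt,\\
m_0=\max_{v\in U_0}|v|_{Q_0}^2,\qquad
m(t)=\max_{v\in U(t)}|v|_{Q_2(t)}^2+\max_{v\in V(t)}|v|_{Q(t)}^2 .
\end{gather*}
The {\it mass} of $\omega$ is $m_0+\int_0^Tm\,dt$. It is a convex function of $\omega$.

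\begin{lemma}\label{riccati}
Let $\omega$ be a weight and let $Z(t)\ge0$ be a bounded measurable matrix function. Suppose that, for some $0\le\theta<1$,
\begin{equation}\label{diss}
\int_0^s|\psi|_Z^2\,dt\le\theta\,\cE_s^\omega(\psi,g)\quad\text{for all }s\text{ and all }(\psi,g)\in\cP .
\end{equation}
Then the problem
$$
Y'=YA+A^\top Y-YBQ_2^{-1}B^\top Y+H^\top QH-Z,\qquad Y(0)=Q_0,
$$
has a solution on $[0,T]$, and
\begin{equation}\label{value}
(Y(s)z,z)=\min_{\psi(s)=z}\Bigl(\cE_s^\omega(\psi,g)-\int_0^s|\psi|_Z^2\,dt\Bigr).
\end{equation}
If $\omega$ lies in the convex hull of a fixed finite set of weights, then $c^{-1}E\le Y\le cE$, where $c$ depends on $\theta$ and that set but not on $\omega$ or $Z$.
\end{lemma}

\begin{proof}
As long as $Y$ exists, differentiation of $(Y\psi,\psi)$ gives
$$
\cE_s^\omega(\psi,g)-\int_0^s|\psi|_Z^2\,dt=(Y(s)\psi(s),\psi(s))+\int_0^s|g-Q_2^{-1}B^\top Y\psi|_{Q_2}^2\,dt .
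$$
This proves \eqref{value}. Taking $g=0$ bounds $Y$ from above. The lower bound follows from \eqref{diss} and the inequality $|\psi(s)|^2\le c'(|\psi(0)|^2+\int_0^s|g|^2)$. So $Y$ cannot blow up.
\end{proof}

The next lemma is the known fact that one direction can be served with an arbitrarily small loss (compare \cite{KV}).

\begin{lemma}\label{one}
For $s>0$, $a\ne0$ and $\eta>0$, there is a weight $\omega$ of mass at most one such that
\begin{equation}\label{direction}
\sup_{\cE_s^\omega(\psi,g)\le1}(a,\psi(s))^2<(1+\eta)\,\sigma(s,a)^2 .
\end{equation}
\end{lemma}

\begin{proof}
All small homogeneous solutions belong to $\cX_s$, so $\sigma(s,a)>0$. The triples $(\psi(0),g,H\psi)$ form a closed subspace of $\R^n\times L^2(0,s)\times L^2(0,s)$. The elements $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ that represent $(a,\psi(s))$ on this subspace form a translate of its orthogonal complement. The set of admissible triples $(f_0,f,\xi)$ is convex and weakly compact. By the minimax theorem, the infimum over these $\lambda$ of
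$$
h=h_{U_0}(\lambda_0)+\int_0^s\bigl(h_U(\lambda_1)+h_V(\lambda_2)\bigr)dt
$$
equals $\sigma(s,a)$. Choose $\lambda$ with $h^2<(1+\eta)\sigma(s,a)^2$, extend it by zero to $(s,T)$, and put
$$
Q_0=\frac{\lambda_0\lambda_0^\top}{h\,h_{U_0}(\lambda_0)},\qquad
Q_2=\frac{\lambda_1\lambda_1^\top}{h\,h_U(\lambda_1)},\qquad
Q=\frac{\lambda_2\lambda_2^\top}{h\,h_V(\lambda_2)},
$$
where $0/0=0$. This triple has mass one, and the Cauchy--Bunyakovsky inequality gives $(a,\psi(s))^2\le h^2\cE_s(\psi,g)$. Take its convex combination with a constant weight of mass one, giving the latter a small coefficient.
\end{proof}

\begin{theorem}\label{filter}
Under the assumptions of this section, let $\varepsilon>0$ and $0<\tau<T$. There are a weight $(Q_0,Q_2,Q)$ and a bounded matrix function $\Delta(t)\ge0$ such that the Kalman--Bucy filter
\begin{equation}\label{kb}
\begin{aligned}
\hat\varphi'+A\hat\varphi&=\Sigma H^\top Q(y-H\hat\varphi),&\hat\varphi(0)&=0,\\
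\Sigma'+A\Sigma+\Sigma A^\top&=BQ_2^{-1}B^\top+\Delta-\Sigma H^\top QH\Sigma,\quad&\Sigma(0)&=Q_0^{-1},
\end{aligned}
\end{equation}
satisfies
$$
|(a,\hat\varphi(s)-\varphi(s))|\le(2n+\varepsilon)\,\sigma(s,a)
$$
for all $s\in[\tau,T]$, all $a\in\R^n$ and all admissible data.
\end{theorem}

If $B=E$, the term $\Delta$ can be absorbed in $Q_2^{-1}$.

\begin{proof}
Let $\Omega=[\tau,T]\times\{|a|=1\}$. The positive function $\sigma$ is continuous on $\Omega$. To see this, continue the elements of $\cX_s$ by $g=0$. The resulting functions $\psi$ are uniformly bounded and uniformly Lipschitz, and $H(s)\psi(s)\in V(s)$ by continuity. So they belong to $(1+o(1))\cX_{s'}$ as $|s'-s|\to0$, uniformly in $s$.

Fix $\eta>0$. By Lemma \ref{riccati} with $Z=0$, the left-hand side of \eqref{direction} equals $(Y(s)^{-1}a,a)$. Hence, for a fixed weight, \eqref{direction} holds on an open subset of $\Omega$. By Lemma \ref{one}, finitely many such subsets cover $\Omega$. Fix the corresponding weights.

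Partition $[\tau,T]$ into short intervals and take a finite net on the unit sphere. Let $\nu=(I,a)$ run over the pairs consisting of an interval and a point of the net. If the intervals are short enough, then for each $\nu$ one of the fixed weights, denoted by $\omega_\nu$, satisfies \eqref{direction} on all of $I\times\{a\}$. For $\mu$ in the simplex, put
$$
\omega=\sum_\nu\mu_\nu\omega_\nu,\qquad
Z(t)=\frac1{(1+\eta)^2}\sum_{\nu=(I,a)}\mu_\nu\frac{1_I(t)}{|I|}\,\frac{aa^\top}{\sigma(t,a)^2}.
$$
The mass of $\omega$ is at most one. Since $\cE_s$ is nondecreasing in $s$ and linear in the weight, \eqref{diss} holds with $\theta=1/(1+\eta)$. Take $Y$ from Lemma \ref{riccati}. Then $\Sigma=Y^{-1}$ satisfies \eqref{kb} with $\Delta=\Sigma Z\Sigma$.

The error $e=\hat\varphi-\varphi$ obeys $e'=Fe+Gz$, where
$$
F=-A-\Sigma H^\top QH,\quad G=\bigl(-BQ_2^{-1/2},\ \Sigma H^\top Q^{1/2}\bigr),\quad z=\bigl(Q_2^{1/2}f,\ Q^{1/2}\xi\bigr).
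$$
To include the initial error, put $F=Z=0$, $G=-Q_0^{-1/2}$, $z=Q_0^{1/2}\varphi(0)$ and $m=m_0$ on $[-1,0)$, padding with zeros to equalize the sizes. Let $\Phi'=F\Phi$, $\Phi(0)=E$, and set $\alpha=Z^{1/2}\Phi$ and $\beta=\Phi^{-1}G$. Then
\begin{equation}\label{err}
e(t)=\Phi(t)\int_{-1}^t\beta(s)z(s)\,ds,\qquad|z(s)|^2\le m(s).
\end{equation}

We check \eqref{cut} for $k=\alpha(t)\beta(s)$. The Riccati equation can be written as $\Sigma'=F\Sigma+\Sigma F^\top+GG^\top+\Sigma Z\Sigma$. Therefore $X=\Phi^{-1}\Sigma(\Phi^{-1})^\top$ satisfies
$$
X'=\beta\beta^\top+X\alpha^\top\alpha X,\qquad X(0)=Q_0^{-1}=\Gamma_-(0).
$$
Thus $X'\ge\beta\beta^\top$ and $(X^{-1})'\le-\alpha^\top\alpha$. For $u\ge0$ this gives $\Gamma_-(u)\le X(u)$ and $\Gamma_+(u)\le X(u)^{-1}$, so $\Sp\Gamma_+(u)\Gamma_-(u)\le n$. For $u<0$ the trace does not exceed its value at $0$. Hence \eqref{cut} holds with $\rho=\sqrt n$.

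Let $\varrho(t,a)$ be the supremum of $|(a,e(t))|/\sigma(t,a)$ over admissible data. For $\nu=(I,a)$, let $\phi_\nu(\mu)$ be the average of $\varrho(\cdot,a)$ over $I$. Put $g_1^2=\sum_\nu\mu_\nu1_I/|I|$, so that $\|g_1\|=1$. Using \eqref{err}, the Cauchy--Bunyakovsky inequality in $\nu$, and then \eqref{k1}, we get
$$
\sum_\nu\mu_\nu\phi_\nu\le(1+\eta)\iint_{s<t}g_1(t)|\alpha(t)\beta(s)|\sqrt{m(s)}\,ds\,dt\le2n(1+\eta).
$$
The gain $\Sigma H^\top Q$ depends continuously on $\mu$ in $L^2$, so the $\phi_\nu$ are continuous. By Lemma \ref{fixed}, there is a point $\mu$ at which all $\phi_\nu\le2n(1+\eta)$.

By the last statement of Lemma \ref{riccati}, the gain is bounded in $L^2$ uniformly in $\mu$, the partition and the net. So the errors $e$ are uniformly bounded in $H^1$, and the functions $\varrho$ are equicontinuous on $\Omega$. If the partition and the net are fine enough, then $\varrho\le2n(1+\eta)+\eta$ on all of $\Omega$. It remains to take $\eta$ small.
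\end{proof}

\section{Solutions and right-hand sides of equations of order $n$ with general boundary conditions}

Consider the real BVP
\begin{gather}
p_0(t)u^{(n)}+\dots+p_n(t)u=f(t),\qquad0<t<T,\label{scalar}\\
M_0\varphi(0)+M_1\varphi(T)=\gamma,\qquad\varphi=(u,u',\dots,u^{(n-1)})^\top.\label{general}
\end{gather}
The coefficients $p_i$ are continuous, $p_0$ has no zeros, and the matrices $M_0$, $M_1$ have any number of rows. The problem may be solvable only for some data, and its solution need not be unique.

It is known that $|f(t)|\le b(t)$, where $b$ is continuous and positive, and that $\gamma$ belongs to a body. The observations of $\varphi$ have the form \eqref{obs}. Their errors are bounded as in \eqref{bounds}, with $H$, $V$ and $V_j$ as in (A).

\begin{corollary}
Suppose that every nonzero solution of the homogeneous problem \eqref{scalar}, \eqref{general} has nonzero error-free observations. Then for every $\varepsilon>0$ there is a weighted least-squares estimate $(\hat u,\hat f,\hat\gamma)$ that satisfies \eqref{scalar}, \eqref{general} and is minimax within the factor $4n+1+\varepsilon$ for all linear maps of $(u,f,\gamma)$ at once.
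\end{corollary}

\begin{proof}
Write \eqref{scalar} as a first-order system for $\varphi$. Adjoin a state $\zeta\in\R^n$ with $\zeta'=0$, and take $S_0=\{(\varphi,\zeta):\varphi=\zeta\}$. Condition \eqref{general} becomes $M_0\zeta(T)+M_1\varphi(T)=\gamma$. We obtain a problem \eqref{eq}--\eqref{bounds} of order $2n$ that satisfies (A) and (B), and Theorem \ref{main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} Bertsekas, D.P., Rhodes, I.B., Recursive state estimation for a set-membership description of uncertainty, {\it IEEE Trans. Automat. Control}, 16 (1971), 117--128.

\bibitem{BD} Boyd, S., Doyle, J., Comparison of peak and RMS gains for discrete-time systems, {\it Systems Control Lett.}, 9 (1987), 1--6.

\bibitem{Ch} Chernousko, F.L., {\it State Estimation for Dynamic Systems}, CRC Press, Boca Raton, 1994.

\bibitem{DKO} Dilworth, S.J., Kutzarova, D., Ostrovskii, M.I., Lipschitz-free spaces on finite metric spaces, {\it Canad. J. Math.}, 72 (2020), 774--804.

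\bibitem{GCP} Glover, K., Curtain, R.F., Partington, J.R., Realisation and approximation of linear infinite-dimensional systems with error bounds, {\it SIAM J. Control Optim.}, 26 (1988), 863--898.

\bibitem{GHRSS} Goranci, G., Henzinger, M., R\"acke, H., Sachdeva, S., Sricharan, A.R., Electrical flows for polylogarithmic competitive oblivious routing, arXiv:2303.02491, 2023.

\bibitem{KW} Kiefer, J., Wolfowitz, J., The equivalence of two extremum problems, {\it Canad. J. Math.}, 12 (1960), 363--366.

\bibitem{Kr} Krasovskii, N.N., {\it Theory of Motion Control}, Nauka, Moscow, 1968.

\bibitem{Ku} Kurzhanskii, A.B., {\it Control and Observation under Uncertainty}, Nauka, Moscow, 1977.

\bibitem{KV} Kurzhanski, A.B., V\'alyi, I., {\it Ellipsoidal Calculus for Estimation and Control}, Birkh\"auser, Boston, 1997.

\bibitem{Ma} Matasov, A.I., {\it Estimators for Uncertain Dynamic Systems}, Kluwer, Dordrecht, 1998.

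\bibitem{MR} Micchelli, C.A., Rivlin, T.J., A survey of optimal recovery, in {\it Optimal Estimation in Approximation Theory}, Plenum, New York, 1977, 1--54.

\bibitem{NK} Nagpal, K.M., Khargonekar, P.P., Filtering and smoothing in an $H^\infty$ setting, {\it IEEE Trans. Automat. Control}, 36 (1991), 152--166.

\bibitem{NPS} Nakonechnyi, O.G., Podlipenko, Yu.K., Shestopalov, Yu.V., Estimation of parameters of boundary value problems for linear ordinary differential equations with uncertain data, arXiv preprint, December 2009.

\bibitem{SRS} Schild, A., Rao, S., Srivastava, N., Localization of electrical flows, {\it Proc. 29th ACM--SIAM Symposium on Discrete Algorithms}, 2018.

\bibitem{Sc} Schweppe, F.C., Recursive state estimation: unknown but bounded errors and system inputs, {\it IEEE Trans. Automat. Control}, 13 (1968), 22--28.

\bibitem{SE} {\it Single electrical routing is an optimal oblivious routing}, arXiv:2612.36280, 2026.

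\end{thebibliography}
\end{document}
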